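\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\par\addvspace{4pt plus 2pt}\noindent\textit{#1}\hspace{0.4em}\ignorespaces}

\title{The exact price of not knowing the trimming level\\ in robust clusterwise regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimming methods for clusterwise regression must be told what fraction of the data to discard. We determine when this choice can be avoided, and at what cost. Let each of $K$ groups have probability at least $p$, let the outliers be at most $\rho$ times as frequent as the smallest group, and let the error laws and their scale be unknown. We find the exact number of lines that a procedure must report in order to match every true line up to a multiple of the error scale. If the contamination is known, $K+\lfloor\rho\rfloor$ lines are enough. If it is not, the number is given by an explicit recursion and grows as $(K-1)\log(1/p)/\log\{1+(K-1)/\rho\}$. It equals $K$ only when one fixed level serves every admissible model. The logarithm disappears if the errors are unimodal, if only the slopes are wanted, or, for $\rho<1$, if no two groups are nearly parallel. We then give a minimum distance fit that uses no level, no scale and no bound on the group sizes. Whatever the error laws, it finds the slope of every group that outnumbers the outliers. With separated slopes, $d$ covariates and contamination $\eps$, it attains the minimax rate $\eps+\sqrt{d/n}$. The results are statistical; the procedures are not computationally efficient.
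\end{abstract}

\section{Introduction}
\label{sec:intro}

Clusterwise linear regression describes a sample by $K$ linear models without being told which unit follows which (Quandt 1972; Sp\"ath 1979). We consider units $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, with hidden labels $z_i\in\{0,1,\dots,K\}$, such that
\begin{equation}
y_i=a_k+\beta_k^{\top}x_i+e_i\qquad\text{if }z_i=k\ge1 .
\label{eq:model}
\end{equation}
Group $k$ has probability $\pi_k$, and its errors have an unknown law $F_k$. The label $0$, of probability $\eps$, marks an outlier, about which nothing is assumed.

The usual protection against outliers is to leave a fixed fraction of the units out of the fit (Neykov et al.\ 2007; Garc\'ia-Escudero et al.\ 2010). This fraction, the trimming level, should exceed $\eps$ and stay below the smallest $\pi_k$. The analyst knows neither bound. With one group there is no difficulty, since half of the sample can always be trimmed (Rousseeuw 1984). With several groups, a level that is safe against the outliers may remove a group.

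Much work has tried to let the data make the choice. The proposals include reweighting from a high level (Dotto et al.\ 2018), adaptive trimming (Cerioli et al.\ 2019), monitoring over a grid of levels (Torti et al.\ 2019) and reporting several defensible solutions (Garc\'ia-Escudero et al.\ 2023). Orujov (2026) proposes a flagging procedure without a level, together with a step that searches the discarded units for a lost group. That paper observes that two of its constants take over the role of the level, that its estimate of the contamination relies on nearly Gaussian errors, and that no guarantee is available for the procedure as a whole. This raises a question about all such methods. Can the level be removed, or does it always return as some other assumption?

An example shows the obstacle. Let $y$ be independent of $x$, with $45\%$ of the responses very close to $-1$, another $45\%$ very close to $1$, and $10\%$ near $1000$. These data may be two tight groups and $10\%$ of outliers. They may also be one wide group, one small group and no outliers. In both readings the groups are far apart relative to their errors, and the outliers are much rarer than any group. Two lines cannot be right for both. The construction can be repeated at larger and larger scales, and the first result of this paper is that repeating it is the worst that can happen.

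The contributions are as follows.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The exact number of lines that a procedure without a level must report, for every $K$, every minimal group size and every ratio of outliers to smallest group (Theorem~\ref{thm:price}).
\item Four circumstances in which the level has no price, with the exact number in each (Theorem~\ref{thm:free}).
\item A fit with $K$ lines and no level that has the largest possible tolerance for outliers. This holds for the slopes under arbitrary errors, and for the whole lines under unimodal errors (Theorem~\ref{thm:fit}).
\item The minimax rate for that fit, when the error laws are arbitrary and differ between groups (Theorem~\ref{thm:rate}).
\end{enumerate}

\paragraph{Relation to earlier results.} Hennig (2004, 2023) discusses the ambiguity between small clusters and outliers, and Gallegos and Ritter (2005) compute breakdown points at a given level. Jain et al.\ (2022) show, for a single population, that robust estimators need not know the contamination. Reporting a list is standard in list-decodable learning; for regression, Karmalkar et al.\ (2019) obtain lists of length $O(1/p)$. The closest result to Theorem~\ref{thm:free} is that of Dmitriev et al.\ (2024), who obtain $K+O(\eps/p)$ centres for separated location mixtures of known scale. Diakonikolas et al.\ (2023) note that unknown scales allow different groupings of the same sub-clusters, a relative of the example above, and they return a refinement of length $O(1/p)$. We know of no earlier determination of the number of lines, or of its logarithmic order, when both the scale and the contamination are unknown.

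Mixtures of regressions with unspecified errors have been studied without contamination by Hunter and Young (2012), Bordes et al.\ (2013) and Kitamura and Laage (2018). Those papers show that variation in the covariates can identify the components. Theorem~\ref{thm:rate} gives a finite-sample and robust form of this principle for any $K$. Our fit follows the minimum distance idea of Donoho and Liu (1988), with a weakened distance as in Zhu et al.\ (2022). Its analysis borrows the finite differences used to prove the Darmois--Skitovich theorem (Kagan et al.\ 1973).

\section{Two procedures without a level}
\label{sec:method}

\subsection{The model}

The numbers $K\ge2$ and $d\ge1$ are known. The labels are independent. Given the labels, the clean units are independent, and in group $k$ the covariate $x_i\sim G$ is independent of the error $e_i\sim F_k$. The outliers may be chosen after the clean units have been seen. Our lower bounds use only independent, identically distributed outliers.

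A \emph{line} is a vector $\theta=(a,\beta)$, with Euclidean norm $\|\theta\|$, and $\ell_\theta(x)=a+\beta^{\top}x$. Its \emph{strip} of half-width $s$ is $Z(\theta,s)=\{(x,y):|y-\ell_\theta(x)|\le s\}$. Let $Q(G,\theta,F)$ be the law of $(x,\ell_\theta(x)+e)$ for independent $x\sim G$ and $e\sim F$. The \emph{clean part} of a model is the measure
\[
M=\sum_{k=1}^K\pi_k\,Q(G,\theta_k,F_k),
\]
of mass $1-\eps$. We write $P_n$ for the empirical law of all units and $M_n\le P_n$ for the part of it carried by the clean units.

The law $G$ is unknown. It belongs to the class $\cG$ of laws under which, for every unit vector $u$, the variable $u^{\top}x$ has second moment at most $A^2$ and density at most $A$. The constant $A\ge1$ is given and concerns the covariates only. Standardised log-concave laws have $A=1$.

For $0<p\le1/K$ and $\rho>0$, let $\cP(p,\rho)$ be the class of models, each equipped with a \emph{scale} $\sigma>0$, that satisfy
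\[
\pi_{\min}:=\min_k\pi_k\ge p,\qquad \eps\le\rho\,\pi_{\min},\qquad \max_k\int e^2\,dF_k\le\sigma^2 .
\]
We say that \emph{$L$ lines suffice} for a class if there are a constant $C$ and a procedure returning $L$ lines with the following property. With probability tending to one as $n\to\infty$, uniformly over the class, every $\theta_k$ is within $C\sigma$ of a returned line. The procedure knows the class but not the model, and in particular not $\eps$ or $\sigma$. We say that $L$ \emph{slopes suffice} if the same holds with $\beta_k$ in place of $\theta_k$. This is a weak requirement: it says only that the procedure does not break down.

\subsection{The piercing list}

Fix a class of models, an integer $L$ and a constant $C$. Let $\mathcal W$ be the family of sets formed by unions, intersections and complements from at most $2K(L+1)$ strips. It has finite Vapnik--Chervonenkis (VC) dimension. A model is \emph{$\tau$-consistent} with a probability measure $P$ if its clean part satisfies
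\[
M(W)\le P(W)+\tau\qquad\text{for all }W\in\mathcal W .
\]
The procedure considers all models of the class that are $n^{-1/4}$-consistent with $P_n$. For every line $\theta$ of such a model, of scale $\sigma$, it forms the closed ball with centre $\theta$ and radius $C\sigma$. It returns $L$ lines such that each ball contains one of them, if such lines exist.

\subsection{The minimum wedge distance fit}

A \emph{wedge} is an intersection of two closed half-spaces of $\R^{d+1}$, where the whole space and the empty set count as half-spaces. For a signed measure $\mu$ put $\|\mu\|_{\mathrm w}=\sup|\mu(W)|$, the supremum being over wedges.

Let $\cF$ be a class of error laws that contains $F_1,\dots,F_K$; it may be the class of all laws. The fit is any probability measure
\[
\hat M=\sum_{j=1}^K\hat w_j\,Q(\hat G,\hat\theta_j,\hat F_j),\qquad \hat w_j\ge0,\quad\hat G\in\cG,\quad\hat F_j\in\cF,
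\]
that minimises $\|P_n-\hat M\|_{\mathrm w}$ to within $1/n$. It uses none of $\eps$, $\sigma$, $p$ and $\rho$.

The guarantees for both procedures hold on an event that depends only on the clean units. They therefore apply to every choice among the permitted outputs.

\section{Theoretical results}
\label{sec:theory}

The proofs are in Section~\ref{sec:proofs}.

\paragraph{The number of lines.} Put $\bar p=\max\{p,1/(K+\rho)\}$. The largest contamination in $\cP(p,\rho)$ is $\eps_{\max}=1-K\bar p$. For integers $b_1=K$ and $b_2,\dots,b_J\in\{1,\dots,K\}$, define backwards
\begin{equation}
u_J=0,\qquad u_{j-1}=u_j+b_jw_j,\qquad
w_j=\begin{cases}\max\{p,u_j/\rho\}&\text{if }b_j<K,\\ \bar p&\text{if }b_j=K.\end{cases}
\label{eq:rec}
\end{equation}
Call the sequence \emph{feasible} if $u_0\le1$. Let $L^*=L^*(K,p,\rho)$ be the largest value of $b_1+\dots+b_J$ over feasible sequences of any length. One may read $b_j$ as the number of groups that first appear at the $j$th scale, $w_j$ as their weight, and $u_j$ as the mass still unexplained at that scale.

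\begin{theorem}
\label{thm:price}
The least number of lines that suffice for $\cP(p,\rho)$ is $L^*$, and the piercing list attains it. For every $n$ and $C$, a procedure with fewer lines fails with probability at least $1/L^*$ on some model with parallel lines and one bounded, continuous error law common to all groups. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $L^*=K$ if and only if $p>\eps_{\max}$.
\item With $q=1+(K-1)/\rho$ and $p\le1/(K+\rho)$,
\[
K+(K-1)\Bigl\lfloor\log_q\frac1{p(K+\rho)}\Bigr\rfloor\;\le\;L^*\;\le\;2K+\rho+(K-1)\log_q\frac1p .
\]
\end{enumerate}
\end{theorem}

The condition in (a) says that one number lies above every admissible contamination and below every admissible group size. So on these classes a rule that returns $K$ lines can succeed only where a fixed level was available from the start. By (b), no finite list serves all group sizes, however small $\rho$ is. The proof shows that the lower bound in (b) persists when the lines of each model are separated by an arbitrarily large multiple of its scale.

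For $K=2$, $\rho<1$ and $p\le\rho/(2+\rho)$, the only feasible sequences have the form $(2,1,\dots,1)$, and
\[
L^*=3+\Bigl\lfloor\log_{1+1/\rho}\frac{\rho}{(2+\rho)p}\Bigr\rfloor .
\]
If the outliers are at most half as frequent as the smaller of two groups, then three lines are needed for $p=0.15$, four for $p=0.05$ and five for $p=0.01$.

\paragraph{When the level has no price.} A law is \emph{unimodal} here if, apart from a possible atom at $0$, it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

\begin{theorem}
\label{thm:free}
For the class $\cP(p,\rho)$ the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $K+\lfloor\rho\rfloor$ slopes suffice.
\item $K+\lfloor\rho\rfloor$ lines suffice if the procedure is given $\eps$.
\item $K+\lfloor\rho\rfloor$ lines suffice for the models whose error laws are unimodal.
\item If $\rho<1$, there is a constant $\Gamma=\Gamma(K,d,p,\rho,A)$ such that $K$ lines suffice for the models with $\|\beta_k-\beta_l\|\ge\Gamma\sigma$ for all $k\ne l$.
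\end{enumerate}
If $p\le1/(K+\lfloor\rho\rfloor)$, none of these numbers can be lowered, even for Gaussian errors.
\end{theorem}

For small $p$, the price of not knowing the level is thus exactly $L^*-K-\lfloor\rho\rfloor$ lines. When $\rho<1$, it is paid only for the intercepts of nearly parallel groups whose errors may have several modes.

\paragraph{A fit that needs no bounds.} The piercing list uses $p$ and $\rho$. The minimum wedge distance fit does not, and its errors are explicit. For $t>0$ put $\tau=C_0\sqrt{(d+t)/n}$, where $C_0\ge1$ is a universal constant such that the event
\begin{equation}
\|M_n-M\|_{\mathrm w}\le\tau
\label{eq:event}
\end{equation}
has probability at least $1-e^{-t}$. Such a constant exists because wedges have VC dimension $O(d)$ (Devroye and Lugosi 2001). No moment condition on the errors is used from here on.

\begin{theorem}
\label{thm:fit}
On the event \eqref{eq:event}, let $k$ and $s>0$ satisfy $m:=\pi_kF_k([-s,s])-\eps-4\tau>0$.
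\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Some fitted slope satisfies $\|\hat\beta_j-\beta_k\|\le2As/m$.
\item If all laws in $\cF$ are unimodal, some fitted line satisfies $\|\hat\theta_j-\theta_k\|\le10A^2s\,m^{-3/2}$.
\end{enumerate}
\end{theorem}

In large samples the bound is finite for every group with $\pi_k>\eps$. Theorem~\ref{thm:free} with $\rho=1$ shows that no procedure returning $K$ slopes can reach $\eps=\pi_{\min}$.

\paragraph{The rate.} Here we need some regularity of the covariates. We say that $G$ satisfies the \emph{shift condition}, with constants $r\in(0,1]$ and $B\ge1$, if for every unit vector $v$ there is a probability measure $\Lambda$ on $\R^d$ with two properties:
\begin{itemize}[itemsep=1pt]
\item $\Lambda$ is symmetric about a point $x_0$ with $\|x_0\|\le B$;
\item for $|h|\le r$, the translate of $\Lambda$ by $hv$ has a density with respect to $G$ of the form $\int 1_H(x)\,\kappa(dH)$, where $\kappa$ is a signed measure on half-spaces of total variation at most $B$.
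\end{itemize}
The standard Gaussian law satisfies this with $r=1$ and $B=40$ in every dimension. Any law with a positive smooth density on some ball satisfies it for some $r$ and $B$ (Lemma~\ref{lem:shift}). The fit uses neither constant.

\begin{theorem}
\label{thm:rate}
Let $G$ satisfy the shift condition, let $\sigma_k>0$ satisfy $F_k([-\sigma_k,\sigma_k])\ge\frac12$, and put $\xi=\eps+\tau$. On the event \eqref{eq:event} the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $k$, with $C_1=C_1(K,r,B)$,
\[
\prod_{l\ne k}\min\Bigl\{1,\frac{\|\beta_l-\beta_k\|}{\sigma_k}\Bigr\}\;
\prod_{j=1}^K\min\Bigl\{1,\frac{\|\hat\beta_j-\beta_k\|}{\sigma_k}\Bigr\}\;\le\;C_1\frac{\xi}{\pi_k}.
\]
\item Suppose that $\|\beta_k-\beta_l\|\ge\Delta\max\{\sigma_k,\sigma_l\}$ for all $k\ne l$, where $0<\Delta\le1$. There are $c,C_2>0$, depending only on $K,r,B,\Delta$, such that if $\xi\le c\,\pi_{\min}$ then, after relabelling,
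\[
\|\hat\beta_k-\beta_k\|\le C_2\,\sigma_k\,\xi/\pi_k\qquad\text{for all }k.
\]
\item If in addition all laws in $\cF$ are symmetric about $0$, the bound in (b) holds for $\|\hat\theta_k-\theta_k\|$.
\end{enumerate}
\end{theorem}

For fixed weights, the order $\eps+\sqrt{d/n}$ cannot be improved even with Gaussian covariates and errors. The second term is the minimax error of ordinary regression with the labels revealed. For the first, moving $\beta_k$ by $\sigma_k\eps/\pi_k$ changes the law of group $k$ by at most $\eps/\pi_k$ in total variation, and the outliers can conceal such a change; this is the argument of Chen et al.\ (2018).

Outliers produced by adding an independent shift to the response can be counted as part of $F_k$. They then contribute nothing to $\eps$. If they are the only outliers and make up less than half of each group, separated slopes are estimated at the rate $n^{-1/2}$ without any unit being flagged.

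\section{Proofs}
\label{sec:proofs}

\subsection{The recursion}

The sequence $(K)$ is feasible because $K\bar p\le1$. Since every $w_j\ge p$, the number $L^*$ is finite. A sequence with $J\ge2$ has $u_1\ge p$, with equality for $(K,1)$. Hence $L^*>K$ if and only if $p+K\bar p\le1$, which is Theorem~\ref{thm:price}(a).

For the lower bound in (b), take $b_2=\dots=b_J=K-1$. Each of these steps multiplies $\max\{u,\rho p\}$ by at most $q$, so $u_1\le\rho p\,q^{J-1}$. The sequence is therefore feasible when $q^{J-1}\le1/\{p(K+\rho)\}$.

For the upper bound, take any feasible sequence. Its last step contributes at most $K$ to the sum and gives $u_{J-1}\ge p$. A step with $b_j=K$ adds at least $K/(K+\rho)$ to $u$, so all such steps together contribute at most $K+\rho$. A step with $b_j<K$ multiplies $u$ by at least $1+b_j/\rho\ge q^{b_j/(K-1)}$. Since $u_0\le1$, the remaining steps contribute at most $(K-1)\log_q(1/p)$. \qed

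\subsection{The lower bound in Theorem~\ref{thm:price}}

Fix $C$ and a feasible sequence with sum $L^*$. Put $D=2C+2$ and $s_j=(KD+1)^{j-1}$. We build one law for the data, under which $y$ is independent of $x\sim G\in\cG$ and is a mixture of $J$ layers.

Let $H_1$ be uniform on $[-1,1]$. Layer $j$ consists of $b_j$ copies of $H_j$, shifted by $Ds_j,2Ds_j,\dots,b_jDs_j$, each of mass $w_j$. The spare mass $1-u_0$ is added to one copy in layer $1$. Let $H_{j+1}$ be the union of layers $1,\dots,j$, normalised to mass one. By induction $H_j$ is continuous and supported in $[-s_j,s_j]$.

For each $j$, this law arises from a model of $\cP(p,\rho)$ with scale $s_j$, zero slopes and common error law $H_j$. Note first that
\[
u_1\le1-K\bar p\le\rho\bar p .
\]
\begin{itemize}[itemsep=1pt]
\item If $b_j=K$, take the copies in layer $j$ as the groups and everything else as outliers. The weights are at least $\bar p$, and the contamination is at most $1-K\bar p\le\rho\bar p$.
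\item If $b_j<K$, take the copies in layer $j$ as $b_j$ groups. Split the earlier layers into $K-b_j$ groups of equal weight with intercept $0$, and take the later layers as outliers. The earlier layers have mass at least $K\bar p$, and $w_j\le\bar p$ because $u_j\le u_1$. So all weights are at least $w_j\ge p$, and the contamination is $u_j\le\rho w_j$.
\end{itemize}

A procedure that succeeds for model $j$ must return a line in each ball of radius $Cs_j$ about the lines $(iDs_j,0)$, $i=1,\dots,b_j$. These $L^*$ balls are disjoint. Indeed, the centres in layer $j$ are at least $Ds_j>2Cs_j$ apart. The balls of layer $j$ stay at distance at least $(C+2)s_j$ from the origin, while those of earlier layers lie within $(C+1)s_j$ of it.

A list of fewer than $L^*$ lines always misses one of the balls. The data have the same law in all $J$ models, so some fixed ball is missed with probability at least $1/L^*$. Finally, if every $b_j\ge K-1$, the lines of model $j$ are at least $Ds_j$ apart, and $D$ can be increased at will. \qed

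\subsection{Reduction to a limiting configuration}
\label{sec:limit}

A \emph{marked line} is a pair $(\theta,\sigma)$, where $\theta$ is a line of a model of scale $\sigma$. Two marked lines are \emph{$C$-apart} if $\|\theta-\theta'\|>C\max\{\sigma,\sigma'\}$.

\begin{lemma}
\label{lem:pierce}
Suppose there are $C$ and $\tau_0>0$ such that, for every probability measure $P$, the models of a class that are $\tau_0$-consistent with $P$ do not contain $L+1$ pairwise $C$-apart marked lines. Then $L$ lines suffice for the class. The same holds for slopes.
\end{lemma}

\begin{proof}
Let $n^{-1/4}\le\tau_0$, and take finitely many of the balls formed by the piercing list. Go through their marked lines in order of increasing scale, and keep each one that is $C$-apart from all those kept before it. At most $L$ are kept, and every ball contains a kept line.

The $L$-tuples that meet a given ball form a closed subset of the $L$th power of the one-point compactification of $\R^{d+1}$. By the finite intersection property, some $L$-tuple meets all the balls.

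Since $M_n\le P_n$ and $\mathcal W$ is a VC class, the true model is $n^{-1/4}$-consistent with $P_n$ with probability tending to one, uniformly over the class. Its balls are then among those that are met.
\end{proof}

Suppose now that the hypothesis of the lemma fails for all $C$ and $\tau_0$. Then for each integer $\nu$ there are a measure $P$ and models $E_1,\dots,E_{L+1}$ that are $1/\nu$-consistent with $P$, with scales $s_1\le\dots\le s_{L+1}$. There are also lines $\theta^i$ of $E_i$ such that the marked lines $(\theta^i,s_i)$ are pairwise $\nu$-apart. A model may occur more than once. All these objects depend on $\nu$, and limits are taken as $\nu\to\infty$.

Pass to a subsequence along which the ratios $\|\theta-\theta'\|/s_i$ and $\|\beta-\beta'\|/s_i$ converge in $[0,\infty]$, for every $i$ and every two lines of these models. Call two lines, or two slopes, \emph{$i$-close} if the limit is finite. This is an equivalence relation, and $i$-close implies $i'$-close for $i'\ge i$. By construction,
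\begin{equation}
\theta^i\text{ and }\theta^{i'}\text{ are not }i'\text{-close when }i<i' .
\label{eq:apart}
\end{equation}
Choose $\lambda\to\infty$ so slowly that every divergent ratio still diverges after division by $\lambda$, and put $Z_i(\theta)=Z(\theta,\lambda s_i)$. Pass to a further subsequence along which all weights, and the finitely many probabilities used below, converge. We identify these quantities with their limits, and write $\eps_i$ for the contamination of $E_i$.

Let $Q$ be the law of a group of $E_j$, with line $\theta'=(a',\beta')$, and let $\theta=(a,\beta)$ be any line of the models. Four facts hold in the limit.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item $Q(Z_j(\theta'))=1$.
\item If $j\le i$ and $\theta'$ is not $i$-close to $\theta$, then $Q(Z_i(\theta))=0$.
\item If $\beta'$ is not $i$-close to $\beta$, then $Q(Z_i(\theta))=0$, whatever $j$ is.
\item If the errors of the group are unimodal and $\theta'$ is not $i$-close to $\theta$, then $Q(Z_i(\theta))=0$, whatever $j$ is.
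\end{enumerate}

Fact (F1) is Chebyshev's inequality. For the others we use that, for $G\in\cG$, $\theta\neq0$ and $0<\eta\le\frac14$,
\begin{equation}
G\{|\ell_\theta(x)|\le\eta\|\theta\|\}\le\max\{2A\sqrt\eta,\;16A^2\eta\}.
\label{eq:small}
\end{equation}
To see this, take $\|\theta\|=1$. If $\|\beta\|\ge\sqrt\eta$, use the density bound. Otherwise $|a|\ge\frac12$, so the event forces $|\beta^{\top}x|\ge\frac14$, and Chebyshev's inequality applies.

On $Z_j(\theta')\cap Z_i(\theta)$ with $j\le i$ we have $|\ell_{\theta'-\theta}(x)|\le2\lambda s_i$. So (F1) and \eqref{eq:small} give (F2). Conditioning on the error gives $Q(Z_i(\theta))\le2A\lambda s_i/\|\beta'-\beta\|$, which proves (F3).

A unimodal law $F$ satisfies
\begin{equation}
F([t-s,t+s])\le2s/|t|\qquad(t\ne0,\ s>0).
\label{eq:unimodal}
\end{equation}
This is trivial for $|t|\le2s$. Otherwise the average density on the interval is at most the average density between $0$ and its far end. Conditioning on $x$ therefore gives
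\[
Q(Z_i(\theta))\le G\{|\ell_{\theta'-\theta}(x)|\le R\}+2\lambda s_i/R .
\]
Taking $R=(\lambda s_i\|\theta'-\theta\|)^{1/2}$ and using \eqref{eq:small} proves (F4).

\subsection{The upper bound in Theorem~\ref{thm:price}}

Take $L=L^*$ and suppose that a limiting configuration exists. Let $T_i$ be the set of all lines of $E_1,\dots,E_i$, with $T_0$ empty. Call a group of $E_i$ \emph{new} if its line is $i$-close to no line of $T_{i-1}$. Let $b_i$ be the number of new groups of $E_i$, so that $b_1=K$.

By induction on $i$, every line of $T_i$ is $i$-close to the line of a new group of one of $E_1,\dots,E_i$. Assign such a group to each $\theta^i$. By \eqref{eq:apart} no group is assigned twice. Hence
\begin{equation}
b_1+\dots+b_{L+1}\ge L^*+1 .
\label{eq:many}
\end{equation}

Let $U_i$ be the complement of $\bigcup_{\theta\in T_i}Z_i(\theta)$, and put $v_i=P(U_i)$. The sets $U_i$ decrease and $v_0=1$. By (F1) and the consistency of $E_i$, we have $v_i\le\eps_i$. By (F1) and (F2), each new group of $E_i$ gives probability one to $U_{i-1}\setminus U_i$. Consistency then shows that $v_{i-1}-v_i$ is at least the total weight of the new groups of $E_i$.

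Each of these weights is at least $\max\{p,\eps_i/\rho\}\ge\max\{p,v_i/\rho\}$. If $b_i=K$, their total is $1-\eps_i$. This is at least $Kp$, and it is at least $K/(K+\rho)$ because $\eps_i\le\rho(1-\eps_i)/K$. Therefore
\[
v_{i-1}\ge v_i+\begin{cases}b_i\max\{p,v_i/\rho\}&\text{if }b_i<K,\\ K\bar p&\text{if }b_i=K.\end{cases}
\]
The right side increases with $v_i$. Delete the indices with $b_i=0$ and compare with \eqref{eq:rec} by backward induction. This gives $u_0\le v_0=1$. So the nonzero $b_i$ form a feasible sequence, which contradicts \eqref{eq:many}. Lemma~\ref{lem:pierce} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

\paragraph{Parts (a) to (c).} Take $L=K+\lfloor\rho\rfloor$ and suppose that a limiting configuration exists. In (a) the marked slopes are $\nu$-apart, and hence so are the lines. In (b) the models $E_i$ share one value of $\eps$, which may depend on $\nu$; the constant $C$ obtained is thus the same for all $\eps$.

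Let $E_*$ be one of the $E_i$ with the least limiting contamination $\eps_*$. In (b) take $E_*=E_1$. Call an index $i$ \emph{seen} if some group of $E_*$ gives positive probability to $Z_i(\theta^i)$.

Such a group has a slope $i$-close to that of $\theta^i$, by (F3). In (b) and (c) its line is $i$-close to $\theta^i$, by (F2) and (F4) respectively. By \eqref{eq:apart}, or its version for slopes, one group cannot serve two indices. So at most $K$ indices are seen.

Let $I$ be the set of the other indices, and put $V=\bigcup_{i\in I}Z_i(\theta^i)$. The clean part of $E_*$ gives $V$ mass zero. Its consistency, applied to the complement of $V$, gives $P(V)\le\eps_*$.

On the other hand, $V$ is the disjoint union of the sets
\[
V_i=Z_i(\theta^i)\setminus\bigcup_{i'\in I,\ i'<i}Z_{i'}(\theta^{i'}),\qquad i\in I .
\]
By (F1), (F2) and \eqref{eq:apart}, the group of $E_i$ with line $\theta^i$ gives probability one to $V_i$. Hence $P(V_i)\ge\max\{p,\eps_i/\rho\}\ge\max\{p,\eps_*/\rho\}$. It follows that $|I|\le\rho$. There are then at most $K+\lfloor\rho\rfloor=L$ indices in all, a contradiction.

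\paragraph{Part (d).} If no $\Gamma$ works, there is a limiting configuration with $L=K$ in which the slopes of each $E_i$ are at least $\nu s_i$ apart. By \eqref{eq:apart} and the pigeonhole principle, some $\theta^i$ is $i$-close to no line of $E_1$. Let $\pi\ge p$ be the weight of its group.

By (F2), this group gives probability zero to the $K$ strips $Z_1(\theta)$ about the lines $\theta$ of $E_1$. Their union has $P$-measure at least $1-\eps_1$, so $\pi\le\eps_1$. Each of the strips therefore has $P$-measure at least
\[
\eps_1/\rho\;\ge\;\pi/\rho\;>\;\rho\pi\;\ge\;\eps_i .
\]
By the consistency of $E_i$, each strip receives positive probability from one of the other $K-1$ groups of $E_i$. By (F3), the slope of that group is $1$-close to the slope of the strip. No two slopes of $E_1$ are $1$-close, so $K$ different groups are required, a contradiction.

\paragraph{Optimality.} Mix $K+\lfloor\rho\rfloor$ lines with equal weights, Gaussian errors of variance $\sigma^2$, and slopes more than $\max\{2C,\Gamma\}\sigma$ apart. Any $K$ of them can be declared the groups and the rest outliers. All these models are admissible, have the same $\eps$, and give the same law to the data. A shorter list misses one of the disjoint balls, as before. \qed

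\subsection{Proof of Theorem~\ref{thm:fit}}

Put $M_0=M/(1-\eps)$, which is one of the candidates for $\hat M$. On \eqref{eq:event}, the measure $P_n-M_n$ is nonnegative with mass at most $\eps+\tau$. Writing $P_n-M_0=(M_n-M)+(P_n-M_n)-\eps M_0$, we obtain
\begin{equation}
\|P_n-M\|_{\mathrm w}\le\eps+2\tau,\qquad
\|P_n-M_0\|_{\mathrm w}\le\eps+2\tau,\qquad
\|P_n-\hat M\|_{\mathrm w}\le\eps+3\tau .
\label{eq:basic}
\end{equation}

The strip $Z=Z(\theta_k,s)$ is a wedge, so $\hat M(Z)\ge M_n(Z)-\eps-3\tau\ge m$. Some fitted component $j$ therefore gives $Z$ probability at least $m$. Write $\hat\theta_j-\theta_k=(a,u)$. Then
\[
\Pr\{|a+u^{\top}x+e|\le s\}\ge m\qquad\text{for independent }x\sim\hat G,\ e\sim\hat F_j .
\]
Conditioning on $e$ gives $\|u\|\le2As/m$, which is (a).

For (b), condition on $x$ and use \eqref{eq:unimodal}. This gives $\hat G\{|a+u^{\top}x|\le4s/m\}\ge m/2$. Also $\hat G\{|u^{\top}x|>2A\|u\|/\sqrt m\}\le m/4$. Some $x$ lies in the first event and not in the second, so $|a|\le4s/m+4A^2s\,m^{-3/2}$. Adding the bound on $\|u\|$ proves (b). \qed

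\subsection{Proof of Theorem~\ref{thm:rate}}

Write $\delta_sf(t)=f(t+s/2)-f(t-s/2)$, and let $\|f\|_\infty$ be the supremum norm. We use repeatedly that, for a positive integer $i$, the function $\delta_{is}f$ is a sum of $i$ translates of $\delta_sf$.

\begin{lemma}
\label{lem:diff}
Let $\Phi$ be the distribution function of a law $F$ with $F([-\sigma,\sigma])\ge\frac12$, and let $N\ge2$. There are $S_1,\dots,S_{N-1}\in(0,4^N\sigma]$ such that, for every $\eta\in\R$,
\[
\|\delta_\eta\delta_{S_1}\cdots\delta_{S_{N-1}}\Phi\|_\infty\ge8^{-N}\min\{1,|\eta|/\sigma\}.
\]
\end{lemma}

\begin{proof}
The norm is unchanged if we use forward differences. Put $S_1=3\sigma$, $t_0=-2\sigma$ and $f_1(t)=\Phi(t+3\sigma)-\Phi(t)$, so that $f_1(t_0)\ge\frac12$.

Suppose that $f_j$ is a $j$-fold difference of $\Phi$ with first step $3\sigma$, and that $|f_j(t_0)|\ge2^{-j}$. Then $f_j$ is a signed sum of $2^{j-1}$ translates of $f_1$. For any $h\ge3\sigma$ it follows that $\sum_i|f_j(t_0+ih)|\le2^{j-1}$. Hence some $i\in\{1,\dots,4^j\}$ has $|f_j(t_0+ih)|\le2^{-j-1}$, and so
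\[
|f_j(t_0+ih)-f_j(t_0)|\ge2^{-j-1}.
\]

For $j<N-1$, use this with $h=3\sigma$, and put $S_{j+1}=3\sigma i$ and $f_{j+1}(t)=f_j(t+S_{j+1})-f_j(t)$. For $j=N-1$ and $\eta\ne0$, use it with $h=\lceil3\sigma/|\eta|\rceil\,|\eta|$. The step $ih$ then consists of at most $4^N\max\{1,\sigma/|\eta|\}$ steps of length $|\eta|$, and one of them gives the claim.
\end{proof}

\paragraph{Step 1: a common covariate law.} Let $\tilde M$ be $\hat M$ with $\hat G$ replaced by $G$. Fix $k$, and consider the wedges
\[
W=\{x\in H,\ y-\ell_{\theta_k}(x)\le t\},
\]
where $H$ is a half-space of $\R^d$. Given the error, the event $W$ for a fitted component is a wedge in $x$ alone. On such wedges $\hat G$ and $G$ are the marginals of $\hat M$ and $M_0$, so by \eqref{eq:basic} they differ by at most $2\eps+5\tau$. Also $|\hat M(W)-M(W)|\le2\eps+5\tau$. Therefore
\begin{equation}
|M(W)-\tilde M(W)|\le4\eps+10\tau\le10\xi .
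\label{eq:common}
\end{equation}

\paragraph{Step 2: a sum of ridge functions.} Put $N=2K-1$. Apart from the true group $k$, the signed measure $M-\tilde M$ has $N$ components. Write $c_j$ for their signed weights, $\vartheta_j$ for their lines and $\gamma_j$ for their slopes, $j=1,\dots,N$.

There is a unit vector $v$ such that $\alpha_j:=(\gamma_j-\beta_k)^{\top}v$ satisfies
\begin{equation}
|\alpha_j|\ge\|\gamma_j-\beta_k\|/(4N^{3/2})\qquad(j=1,\dots,N).
\label{eq:dir}
\end{equation}
If all the vectors $\gamma_j-\beta_k$ vanish, any $v$ will do. Otherwise let $g$ be standard Gaussian in their span. For each nonzero one, the event $|g^{\top}(\gamma_j-\beta_k)|<\|\gamma_j-\beta_k\|/(2N)$ has probability below $1/(2N)$. The event $\|g\|>2\sqrt N$ has probability at most $\frac14$. Take $v=g/\|g\|$ for some $g$ outside all these events.

Let $\Lambda$ be the measure that the shift condition provides for $v$. Integrate $M(W)-\tilde M(W)$ over $H$, against the signed measure $\kappa$ that belongs to the translate by $hv$. This replaces $G$ by that translate, and the result is
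\[
\Psi(t,h)=\pi_k\Phi_k(t)+\sum_{j=1}^Nc_j\Psi_j(t-\alpha_jh).
\]
Here $\Phi_k$ is the distribution function of $F_k$. The function $\Psi_j$ is that of $e+\ell_{\vartheta_j-\theta_k}(X)$, where $X\sim\Lambda$ and $e$ is an independent error of component $j$. By \eqref{eq:common},
\[
|\Psi(t,h)|\le10B\xi\qquad\text{for all }t\in\R,\ |h|\le r .
\]

\paragraph{Step 3: removing the other components.} For $|h_j|\le r/N$ define
\[
D_j\Psi(t,h)=\Psi(t+\tfrac12\alpha_jh_j,\;h+\tfrac12h_j)-\Psi(t-\tfrac12\alpha_jh_j,\;h-\tfrac12h_j).
\]
On a term of the form $f(t-\alpha h)$, this operator replaces $f$ by $\delta_{(\alpha_j-\alpha)h_j}f$. So it annihilates the $j$th term of the sum, and it acts on $\Phi_k$ as $\delta_{\alpha_jh_j}$. Applying $D_1,\dots,D_N$ and setting $h=0$ gives
\[
\pi_k\|\delta_{\alpha_1h_1}\cdots\delta_{\alpha_Nh_N}\Phi_k\|_\infty\le2^N\cdot10B\xi .
\]

To prove (a) we may assume that every $\gamma_j\ne\beta_k$, since otherwise its left side is zero. Take $S_1,\dots,S_{N-1}$ from Lemma~\ref{lem:diff} for $F_k$ and $\sigma_k$, and put $S_N=\sigma_k$. Let $n_j=\lceil NS_j/(r|\alpha_j|)\rceil$, and choose $h_j$ so that $\alpha_jh_j=S_j/n_j$. Then $|h_j|\le r/N$, and
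\[
8^{-N}\pi_k\le\pi_k\|\delta_{S_1}\cdots\delta_{S_N}\Phi_k\|_\infty\le2^N\cdot10B\xi\prod_{j=1}^Nn_j .
\]
By \eqref{eq:dir}, $n_j\le C(K,r)\max\{1,\sigma_k/\|\gamma_j-\beta_k\|\}$. This proves (a).

\paragraph{Step 4: matching the slopes.} Under the hypothesis of (b), the first product in (a) is at least $\Delta^{K-1}$. If $c$ is small enough, the second product is less than $(\Delta/2)^K$. So for each $k$ the open ball of radius $\Delta\sigma_k/2$ about $\beta_k$ contains a fitted slope.

These $K$ balls are disjoint, so each contains exactly one fitted slope, which we label $\hat\beta_k$. The other fitted slopes are at distance at least $\Delta\sigma_k/2$ from $\beta_k$. Substituting this in (a) proves (b).

\paragraph{Step 5: the intercepts.} Order the components so that the $N$th is the fitted line $\hat\theta_k$. By Step 4, $\|\gamma_j-\beta_k\|\ge\Delta\sigma_k/2$ for $j<N$. The integers $n_1,\dots,n_{N-1}$ of Step 3 are therefore bounded in terms of $K$, $r$ and $\Delta$.

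Apply only $D_1,\dots,D_{N-1}$, with the same $h_j$ as before, and set $h=0$. We obtain
\[
\|\pi_kf+c_Ng\|_\infty\le2^{N-1}\cdot10B\xi,\qquad f=\delta_{S_1/n_1}\cdots\delta_{S_{N-1}/n_{N-1}}\Phi_k,
\]
where $g$ is an $(N-1)$-fold centred difference of $\Psi_N$.

The law with distribution function $\Phi_k$ is symmetric about $0$. The law with distribution function $\Psi_N$ is symmetric about $\mu=\ell_{\hat\theta_k-\theta_k}(x_0)$. The number $N-1$ is even and positive. Hence $f(-t)=-f(t)$ and $g(t+2\mu)=-g(-t)$ for all but countably many $t$. For those $t$,
\[
\pi_k\{f(t+2\mu)-f(t)\}=(\pi_kf+c_Ng)(t+2\mu)+(\pi_kf+c_Ng)(-t).
\]
Since $f$ is right-continuous, it follows that $\pi_k\|\delta_{2\mu}f\|_\infty\le2^N\cdot10B\xi$.

Passing from the steps $S_j/n_j$ to $S_j$, and applying Lemma~\ref{lem:diff} with $\eta=2\mu$, gives
\[
\min\{1,2|\mu|/\sigma_k\}\le C(K,r,B,\Delta)\,\xi/\pi_k .
\]
For small $c$ the right side is less than one, so $|\mu|$ is at most a constant times $\sigma_k\xi/\pi_k$. Finally, $\hat a_k-a_k=\mu-(\hat\beta_k-\beta_k)^{\top}x_0$ and $\|x_0\|\le B$. With (b), this proves (c). \qed

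\begin{lemma}
\label{lem:shift}
The standard Gaussian law satisfies the shift condition with $r=1$ and $B=40$. Any law with a positive $C^\infty$ density on some ball satisfies it for some $r$ and $B$.
\end{lemma}

\begin{proof}
Let $\psi$ be a function on $\R$ of bounded variation that vanishes at $-\infty$. Then $\psi(v^{\top}x)=\int1\{v^{\top}x\ge t\}\,d\psi(t)$ wherever $\psi$ is continuous at $v^{\top}x$. This is a mixture of indicators of half-spaces, whose total variation is that of $\psi$.

In the Gaussian case, let $\Lambda$ be uniform on $[-1,1]$ along $v$ and standard Gaussian in the orthogonal directions. For $|h|\le1$, its translate has density $1\{|v^{\top}x-h|\le1\}/\{2\varphi(v^{\top}x)\}$ with respect to $G$, where $\varphi$ is the standard normal density. As a function of $v^{\top}x$, this has variation at most $2/\varphi(2)<40$.

In the second case, let the ball have centre $x_0$ and radius at least $3r$, with $r\le1$. Let $\Lambda$ have a smooth density, symmetric about $x_0$ and supported within distance $r$ of it. The density $w$ of a translate with respect to $G$ is then smooth and compactly supported, with bounds on each derivative that are uniform in $v$ and $|h|\le r$. Fourier inversion in polar coordinates gives
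\[
w(x)=\int_{S^{d-1}}\psi_\omega(\omega^{\top}x)\,d\omega,\qquad
\psi_\omega(t)=\tfrac12(2\pi)^{-d}\int_\R\hat w(s\omega)\,|s|^{d-1}e^{\mathrm ist}\,ds .
\]
Each $\psi_\omega$ vanishes at infinity. The function $s\mapsto s|s|^{d-1}\hat w(s\omega)$ and its derivative are uniformly bounded in $L^2$. By Plancherel's theorem so is $(1+|t|)\psi_\omega'(t)$. The Cauchy--Schwarz inequality then bounds $\int|\psi'_\omega|$ uniformly, as required.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Whether the trimming level can be removed depends on what is to be estimated and on what is assumed about the errors. For the slopes it can always be removed, because they are tied to the data by the independence of errors and covariates. The intercepts of parallel groups have no such support. If nothing is assumed about the shape of the errors, two such groups can be read as one, and this frees a line for what had been outliers. Theorem~\ref{thm:price} counts how often this can happen.

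The results account for two features of the method of Orujov (2026). Theorem~\ref{thm:price}(a) shows that the presence of constants that act like a level is not a defect of that design. Any rule returning $K$ lines needs such information, or an assumption beyond a bound on the error variance. The recovery step in that paper accepts a group only if its units form a peak, which is an assumption of the second kind. Theorem~\ref{thm:fit}(b) shows that having a single peak is, by itself, enough for the best possible tolerance, and that Gaussian errors are not required. Symmetry alone is not enough, since the example of Section~\ref{sec:intro} can be given symmetric errors. We have not analysed the algorithm of that paper.

Four limits remain. First, both procedures optimise over classes of laws, and we do not know whether their guarantees can be attained in time polynomial in $d$. Second, the constants in the upper bounds of Theorems~\ref{thm:price} and~\ref{thm:free} come from a compactness argument, and those of Theorem~\ref{thm:rate} grow rapidly with $K$. Third, we have assumed that $K$ is known and that the groups share one covariate law. The proof of Theorem~\ref{thm:rate} depends on the common law. Fourth, we have found the exact number of lines for unrestricted errors and for unimodal errors. Its value for classes in between, such as the symmetric laws, is open.

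\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bordes L, Kojadinovic I, Vandekerkhove P (2013) Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. Electron J Stat 7.
\item Cerioli A, Farcomeni A, Riani M (2019) Wild adaptive trimming for robust estimation and cluster analysis. Scand J Stat 46:235--256.
\item Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46.
\item Devroye L, Lugosi G (2001) Combinatorial Methods in Density Estimation. Springer.
\item Diakonikolas I, Kane DM, Lee JCH, Pittas T (2023) Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
\item Dmitriev D, Buhai RD, Tiegel S, Wolters A, Novikov G, Sanyal A, Steurer D, Yang F (2024) Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792.
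\item Donoho DL, Liu RC (1988) The ``automatic'' robustness of minimum distance functionals. Ann Stat 16.
\item Dotto F, Farcomeni A, Garc\'ia-Escudero LA, Mayo-Iscar A (2018) A reweighting approach to robust clustering. Stat Comput 28.
\item Gallegos MT, Ritter G (2005) A robust method for cluster analysis. Ann Stat 33:347--380.
\item Garc\'ia-Escudero LA, Gordaliza A, Mayo-Iscar A, San Mart\'in R (2010) Robust clusterwise linear regression through trimming. Comput Stat Data Anal 54.
\item Garc\'ia-Escudero LA, et al.\ (2023) Choice of trimming proportion and number of clusters in robust clustering based on trimming. arXiv:2309.08468.
\item Hennig C (2004) Breakdown points for maximum likelihood estimators of location--scale mixtures. Ann Stat 32.
\item Hennig C (2023) Some issues in robust clustering. arXiv:2308.14478.
\item Hunter DR, Young DS (2012) Semiparametric mixtures of regressions. J Nonparametr Stat 24.
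\item Jain A, Orlitsky A, Ravindrakumar V (2022) Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
\item Kagan AM, Linnik YuV, Rao CR (1973) Characterization Problems in Mathematical Statistics. Wiley.
\item Karmalkar S, Klivans AR, Kothari PK (2019) List-decodable linear regression. arXiv:1905.05679.
\item Kitamura Y, Laage L (2018) Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Neykov N, Filzmoser P, Dimova R, Neytchev P (2007) Robust fitting of mixtures using the trimmed likelihood estimator. Comput Stat Data Anal 52.
\item Orujov S (2026) Group recovery after trimming, and level-free flagging, in robust clusterwise regression. arXiv:2609.31019.
\item Quandt RE (1972) A new approach to estimating switching regressions. J Am Stat Assoc 67.
\item Rousseeuw PJ (1984) Least median of squares regression. J Am Stat Assoc 79.
\item Sp\"ath H (1979) Algorithm 39: clusterwise linear regression. Computing 22.
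\item Torti F, Perrotta D, Riani M, Cerioli A (2019) Assessing trimming methodologies for clustering linear regression data. Adv Data Anal Classif 13.
\item Zhu B, Jiao J, Steinhardt J (2022) Generalized resilience and robust statistics. Ann Stat 50.
\end{list}

\end{document}
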